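\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tp}{\le_{tp}}

\begin{document}

\title[Risk-Sensitive Stopping with Hidden Rewards]{Risk-Sensitive Stopping with Hidden Rewards in Totally Positive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stopping problems under expected utility in which the reward accumulated so far is not observed. For observable rewards, B\"auerle and Rieder proved that a more risk averse decision maker does not stop later. We extend this theorem, for finite and infinite time horizon, to models with totally positive densities and additive, monotone hidden rewards. Within this class, the Arrow-Pratt comparison with a given utility function always suffices if and only if that function has decreasing absolute risk aversion. When the less risk averse decision maker may also be more optimistic, we characterize all pairs of smooth utility functions for which the stopping rules are ordered. For a common belief we do so when her Arrow-Pratt function is quasi-convex, and we show that the stronger order of Ross is not sufficient.
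\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} optimal stopping, partial observation, comparative risk aversion, background risk, total positivity

\noindent\textsc{AMS subject classifications:} Primary 62L15, Secondary 90C40, 91B16, 60E15}

\section{Introduction}\label{sec:intro}

This paper deals with optimal stopping in discrete time for a decision maker who sees only a part of the underlying process and maximizes the certainty equivalent $U^{-1}(\EE U(R_\tau))$ of her total reward. Her attitude towards risk is described by the Arrow-Pratt function
\[
l_U=-\frac{U''}{U'} .
\]
The utility function $U$ is \emph{more risk averse} than $W$ if $l_U\ge l_W$, and it has \emph{decreasing absolute risk aversion} (DARA) if $l_U$ is decreasing. B\"auerle and Rieder \cite[Theorem 3.4]{BR} proved that $U$ stops whenever $W$ does, provided that $l_U\ge l_W$. In their model all rewards are functions of the observable component. Stopping is therefore a sure payment, and the proof rests on Jensen's inequality.

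Here the rewards may also depend on the hidden component. One may think of a machine which produces undetected defects, or of a house whose deterioration comes to light only at the sale. Stopping is now a lottery as well, and without some structure the comparison fails (Remark \ref{rem:needed}). We assume that the densities are multivariate totally positive, that the reward is additive and increasing in the hidden variables, and that its increments are increasing in the hidden variables and in the new observations. For such models, for twice continuously differentiable utility functions and under an integrability condition, we obtain the following results.
\begin{itemize}
\item Suppose that the current reward is known up to an error of at most $\delta\in[0,\infty]$, and allow $W$ to hold a more optimistic belief than $U$. Then $U$ stops whenever $W$ does, in all such models, if and only if
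\begin{equation}\label{eq:delta}
l_U(a)\ge l_W(b)\quad\text{whenever } 0\le b-a\le\delta
\end{equation}
(Theorem \ref{thm:main}). The case $\delta=0$ contains the theorem of \cite{BR}.
\item For a common belief and unrestricted $\delta$ we give one sufficient and one necessary condition on the pair $(U,W)$. They coincide when $l_W$ is quasi-convex, in particular when it is monotone (Theorem \ref{thm:common}). For other $W$ a gap remains.
\item Under a common belief, the conclusion holds for all $U$ more risk averse than a given $W$ if and only if $W$ is DARA. It holds for all $W$ less risk averse than a given $U$ if and only if $U$ is DARA (Theorem \ref{thm:dara}).
\end{itemize}
The horizon may be infinite, the process need not be Markovian and the utility functions need not be concave.

The comparison theorem of \cite{BR} extends a result of M\"uller \cite{M00} on house selling. A version for continuous-time Markov chains, again with observable rewards, is \cite[Theorem 7.1]{BP}. Dynamic programming for hidden costs and general utility is developed in \cite{BR17}. Structural results for hidden Markov models with exponential utility can be found in \cite{FM}, and \cite{SU} treats a risk averse adoption problem with unknown benefit and observed wealth. That likelihood ratio assumptions make the value monotone in the belief is classical in the risk neutral case, see \cite{L87}, \cite{R91}.

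The closest results on unknown wealth concern a single decision under background risk. By \cite{KRW} and \cite{N82}, the Arrow-Pratt order survives an independent background risk if one of the utility functions is DARA. Conditions like \eqref{eq:delta} with $\delta=\infty$ originate in this literature. A stronger order was introduced by Ross \cite{Ross}, the exact condition for independent risks is due to Pratt \cite{P88}, and dependent risks are studied in \cite{FKS}. In our problem the background risk depends on the stopping time, is correlated with future rewards and is learned over time. Example \ref{ex:ross} shows that the conditions of Ross and Pratt then no longer suffice. Our proof combines two known ideas. The first is that DARA is a log-supermodularity property of marginal utility, see \cite{J87}, \cite{A02}. The second is that stopping times can be transferred along a causal coupling, see e.g.\ \cite{ABZ}.

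The plan is as follows. Section \ref{sec:prelim} collects two lemmas on risk aversion and total positivity. Section \ref{sec:stop} introduces the model with finite horizon and contains the three comparison theorems. In Section \ref{sec:house} we apply them to house selling with hidden cost, and Section \ref{sec:inf} treats the infinite horizon.

\section{Risk Aversion and Total Positivity}\label{sec:prelim}

Throughout, $I\subset\RR$ is an open interval and a \emph{utility function} is a function in $C^2(I)$ with positive derivative. The words increasing and decreasing are meant in the weak sense. For utility functions $U,W$ and $\delta\in[0,\infty]$ we write $U\succeq_\delta W$ if \eqref{eq:delta} holds for $a,b\in I$. Thus $\succeq_0$ is the Arrow-Pratt order. If $U\succeq_0W$ and one of the two functions is DARA, then $U\succeq_\infty W$. We put
\[
\kappa:=\frac{U'}{W'},\qquad \kappa_*:=\inf_I\kappa,\qquad\text{so that}\quad -\kappa'=\kappa\,(l_U-l_W).
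\]

\begin{lemma}\label{lem:F}
Let $0\le m\le\kappa_*$ and suppose that
\begin{equation}\label{eq:Cm}
-\kappa'(a)\ge\big(\kappa(a)-m\big)\big(l_W(b)-l_W(a)\big)\quad\text{whenever }0\le b-a\le\delta .
\end{equation}
Then $F:=U-mW$ is increasing, and for $a,b,a+d,b+d\in I$ with $0\le b-a\le\delta$ we have
\begin{align}
F'(a+d)\,W'(b)&\le F'(a)\,W'(b+d)&&\text{if } d\ge0,\label{eq:F1}\\
\big(F(a+d)-F(a)\big)W'(b)&\le F'(a)\big(W(b+d)-W(b)\big)&&\text{for either sign of } d.\label{eq:F2}
\end{align}
For $m=0$, condition \eqref{eq:Cm} is equivalent to $U\succeq_\delta W$.
\end{lemma}

\begin{proof}
We have $F'=(\kappa-m)W'\ge0$. With $t=b-a$,
\[
\frac{d}{ds}\frac{F'(s)}{W'(s+t)}=\frac{W'(s)}{W'(s+t)}\Big(\kappa'(s)+\big(\kappa(s)-m\big)\big(l_W(s+t)-l_W(s)\big)\Big)\le0 .
\]
This gives \eqref{eq:F1} for $d\ge0$ and the reverse inequality for $d\le0$. Integration from $0$ to $d$ yields \eqref{eq:F2} in both cases. The last statement follows from the formula for $\kappa'$.
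\end{proof}

A \emph{box} is a finite product of Borel subsets of $\RR$, equipped with the componentwise order and a product of $\sigma$-finite measures. The empty product is a single point. For measurable $f,\bar f$ from a box to $[0,\infty)$ we write $f\tp\bar f$ if
\[
f(w)\bar f(w')\le f(w\wedge w')\bar f(w\vee w')\quad\text{for all } w,w' .
\]
In one dimension this is the likelihood ratio order. The function $f$ is $MTP_2$ if $f\tp f$. The relation $\tp$ is preserved by products and by fixing some of the coordinates.

We need the four functions theorem in the form of \cite[Theorem 2.1]{KR}: if nonnegative integrable functions on a box satisfy $f_1(w)f_2(w')\le f_3(w\vee w')f_4(w\wedge w')$ for all $w,w'$, then $\int f_1\int f_2\le\int f_3\int f_4$. The following consequence is well known. We include the proof because our densities may vanish.

\begin{lemma}\label{lem:tp}
Let $f\tp\bar f$ be probability densities on a box. Write its points as $(v,u)$, where $v$ consists of the first few coordinates, possibly none. Let $v\le\bar v$ be such that $\int f(v,u)\,du$ and $\int\bar f(\bar v,u)\,du$ are positive and finite.
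\begin{itemize}
\item[a)] The conditional distribution functions $G$ and $\bar G$ of the first coordinate of $u$, given $v$ under $f$ and given $\bar v$ under $\bar f$, satisfy $\bar G\le G$.
\item[b)] The two conditional laws of $u$ can be coupled, measurably in $(v,\bar v)$, such that $u\le\bar u$ almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t\in\RR$ and apply the four functions theorem to
\begin{align*}
f_1(u)&=f(v,u)1_{[u_1>t]},& f_2(u)&=\bar f(\bar v,u)1_{[u_1\le t]},\\
f_3(u)&=\bar f(\bar v,u)1_{[u_1>t]},& f_4(u)&=f(v,u)1_{[u_1\le t]} .
\end{align*}
We obtain $(1-G(t))\bar G(t)\le(1-\bar G(t))G(t)$, which is a). For b), insert one uniform random variable into the quantile functions of $G$ and $\bar G$. This gives $u_1\le\bar u_1$. Almost surely the marginal densities at $(v,u_1)$ and $(\bar v,\bar u_1)$ are again positive and finite, so the step can be repeated with the next coordinate and a new uniform variable.
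\end{proof}

\section{Risk-Sensitive Stopping Problems with Hidden Rewards}\label{sec:stop}

Let $N<\infty$ be the time horizon. For a sequence $(x_k)$ we write $x^n=(x_0,\dots,x_n)$. The process has three components $(Z_n,X_n,Y_n)$. The first two are observed and the third is hidden. The component $Z_n$ lies in a Borel space and is drawn from an arbitrary stochastic kernel given $Z^{n-1}$. No order is imposed on it. The components $X_n$ and $Y_n$ lie in boxes, which may depend on $n$. Given the whole sequence $Z$ and $(X^{n-1},Y^{n-1})$, the pair $(X_n,Y_n)$ has a jointly measurable density
\[
q_n(x_n,y_n\,|\,Z^n,X^{n-1},Y^{n-1}).
\]
We call $q=(q_n)$ the \emph{belief} and put $p_n:=q_0\cdots q_n$. The observed history is $H_n=(Z^n,X^n)$, and stopping times refer to the filtration $(\sigma(H_n))$.

Let $h_n$ be a history with $0<\int p_n\,dy^n<\infty$. The conditional law $\PP(\cdot|h_n)$ is obtained by drawing $Y^n$ from the density proportional to $p_n$, continuing $Z$ independently from $z^n$, and then using $q_{n+1},q_{n+2},\dots$.

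Stopping at time $n$ yields the total reward $R_n=r_n(H_n,Y^n)$, where $r_n$ is measurable with values in $I$. The uncertainty about this reward is measured by the \emph{spread}
\[
\delta_n(h_n):=\sup_{y^n}r_n(h_n,y^n)-\inf_{y^n}r_n(h_n,y^n)\in[0,\infty].
\]

We compare a decision maker with utility function $U$ and belief $q$ to one with utility function $W$ and belief $\bar q$. They use the same kernels for $Z$ and the same rewards. Quantities which belong to $\bar q$ carry a bar. The model is called \emph{monotone} if the following holds for all $n$.
\begin{itemize}
\item[(A1)] For fixed $h_n$, the function $r_n$ is a constant plus a sum of increasing functions of the single real coordinates of $y^n$.
\item[(A2)] For $k>n$ and fixed $(z^k,x^n)$, the increment $r_k-r_n$ is increasing in $(x_{n+1},\dots,x_k,y^k)$.
\item[(A3)] For fixed $z^n$ we have $q_n\tp\bar q_n$ as functions of $(x^n,y^n)$.
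\end{itemize}
For a common belief $q=\bar q$, assumption (A3) says that each $q_n$ is $MTP_2$.

\begin{example}\label{ex:models}
\begin{itemize}
\item[a)] Every model of \cite[Section 3]{BR} is monotone and has spread zero. Take for $Z$ its observable component, with the predictive distributions as kernels, and let $X_n$ and $Y_n$ be constant.
\item[b)] Let $(Y_n)$ be a real Markov chain with $MTP_2$ transition density, and let $X_n$ be a real signal of $Y_n$ with $MTP_2$ density. An instance is $Y_{n+1}=\alpha Y_n+\varepsilon_{n+1}$, $X_n=Y_n+\varepsilon_n'$ with $\alpha\ge0$ and independent normal noise. Let
\[
R_n=\sum_{k=0}^{n-1}c_k(X_k,Y_k)+g_n(X_n)
\]
with increasing functions $c_k$ and $g_n$, which may contain discount factors. This model is monotone if the two beliefs agree except for the initial densities of $Y_0$, and these are equal or increase from $q$ to $\bar q$ in the likelihood ratio order.
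\item[c)] The same holds in the Bayesian case, where $Y_k$ is replaced by an unknown real parameter $\theta$. Here we put $Y_0=\theta$ and let the later $Y_n$ be constant.
\end{itemize}
\end{example}

A history $h_n$ with $n<N$ is \emph{admissible} if $0<\int p_n\,dy^n<\infty$ and
\begin{equation}\label{eq:int}
\EE\Big[\,|U(R_n)|+U'(R_n)+\sup_{n<k\le N}U(R_k)^+\,\Big|\,h_n\Big]<\infty ,
\end{equation}
and if the same holds for $\bar q$ and $W$. In Example \ref{ex:models} a) this follows from the standing assumptions of \cite{BR}. For admissible $h_n$ we define the \emph{continuation premium}
\begin{equation}\label{eq:Gamma}
\Gamma_n(h_n,U):=\sup_{n<\tau\le N}\frac{\EE\big[U(R_\tau)-U(R_n)\,\big|\,h_n\big]}{\EE\big[U'(R_n)\,\big|\,h_n\big]}\in[-\infty,\infty),
\end{equation}
and $\bar\Gamma_n(h_n,W)$ accordingly. The denominator converts utility into money at the margin. Immediate stopping is optimal if and only if $\Gamma_n(h_n,U)\le0$, and in this case we say that $U$ \emph{stops at} $h_n$. By backward induction, the first time at which this happens, or else $N$, is the smallest optimal stopping time (see \cite{CRS}). In Example \ref{ex:models} a) it is the stopping time of \cite[Theorem 3.1]{BR}.

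\subsection{Influence of the Utility Function and the Belief}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $U,W$ be utility functions and $\delta\in[0,\infty]$. The following statements are equivalent.
\begin{itemize}
\item[a)] $U\succeq_\delta W$.
\item[b)] In every monotone model and at every admissible history with $\delta_n(h_n)\le\delta$ we have $\Gamma_n(h_n,U)\le\bar\Gamma_n(h_n,W)$.
\item[c)] In every monotone model and at every admissible history with $\delta_n(h_n)\le\delta$, if $W$ stops then $U$ stops.
\end{itemize}
\end{theorem}

In particular, under a) the smallest optimal stopping time of $U$ is at most that of $W$ along every path whose histories are admissible and have spread at most $\delta$.

For the proof we weight each belief by the marginal utility of the current reward. For exponential utility this weighting gives the information state of \cite[Section 4.4]{BR17}. It turns out that $W$ can then use her own observations to simulate those of $U$, and that she does at least as well as $U$ by stopping when the simulated $U$ stops.

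\begin{lemma}\label{lem:key}
Let $F=U-mW$ be as in Lemma \ref{lem:F}. In a monotone model, let $h_n$ be admissible with $\delta_n(h_n)\le\delta$. Then for every stopping time $\tau$ with $n<\tau\le N$ the positive part of $F(R_\tau)-F(R_n)$ is integrable under $\PP(\cdot|h_n)$, and
\[
\EE\big[F(R_\tau)-F(R_n)\,\big|\,h_n\big]\le\EE\big[F'(R_n)\,\big|\,h_n\big]\;\bar\Gamma_n(h_n,W),
\]
where $0\cdot(-\infty):=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:F2} with $b=a$ we have $F(R_\tau)\le F(R_n)$ on the event $[F'(R_n)=0]$. So this event may be discarded, and we may assume that $\EE[F'(R_n)|h_n]>0$. This expectation is finite because $F'\le U'$. Define probability measures by
\[
d\QQ=\frac{F'(R_n)}{\EE[F'(R_n)|h_n]}\,d\PP(\cdot|h_n),\qquad
d\bar\QQ=\frac{W'(R_n)}{\bar\EE[W'(R_n)|h_n]}\,d\bar\PP(\cdot|h_n),
\]
and for $k>n$ let
\[
D_k=\frac{F(R_k)-F(R_n)}{F'(R_n)},\qquad \bar D_k=\frac{W(R_k)-W(R_n)}{W'(R_n)} .
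\]
The variable $D_k$ is defined $\QQ$-almost surely. By \eqref{eq:int}, $\sup_k\bar D_k^+$ is $\bar\QQ$-integrable. It remains to prove that $D_\tau^+$ is $\QQ$-integrable and that
\begin{equation}\label{eq:goal}
\EE_\QQ[D_\tau]\le\sup_{n<\sigma\le N}\EE_{\bar\QQ}[\bar D_\sigma]=\bar\Gamma_n(h_n,W).
\end{equation}

\emph{Step 1: The weighted densities are ordered.}
The weights depend only on $Y^n$. Hence $Z$ has the same law under $\QQ$ and $\bar\QQ$. Given $Z=z$, the vector $(X_{n+1},\dots,X_k,Y^k)$ has densities
\[
f_k\propto F'(r_n)\,p_k\qquad\text{and}\qquad\bar f_k\propto W'(r_n)\,\bar p_k ,
\]
which depend on $z$ only through $z^k$. We claim that $f_k\tp\bar f_k$.

Write $r=r_n(h_n,\cdot)$, let $y,y'$ be two values of $Y^n$, and put
\[
a=r(y\wedge y'),\qquad b=r(y'),\qquad d=r(y)-a .
\]
By (A1) we have $d\ge0$, $0\le b-a\le\delta$ and $r(y\vee y')=b+d$. Thus \eqref{eq:F1} reads
\[
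F'(r(y))\,W'(r(y'))\le F'(r(y\wedge y'))\,W'(r(y\vee y')),
\]
that is, $F'\circ r\tp W'\circ r$. By (A3) we also have $p_k\tp\bar p_k$, and the claim follows by multiplication.

\emph{Step 2: Simulation of the observations.}
List the real coordinates of $X_{n+1},X_{n+2},\dots$ in chronological order. Let $G_i$ and $\bar G_i$ be the conditional distribution functions of the $i$-th coordinate under $\QQ$ and $\bar\QQ$, given $Z$ and the preceding coordinates. If this coordinate belongs to $X_k$, they can be computed from $f_k$ and $\bar f_k$, so they depend on $Z$ only through $Z^k$.

Take $Z$ and coordinates $\bar T_1,\bar T_2,\dots$ with the law given by $\bar\QQ$, and an independent sequence $\eta=(\eta_i)$ of independent uniform variables on $(0,1)$. Put
\begin{align*}
\xi_i&=(1-\eta_i)\,\bar G_i(\bar T_i-\,|\,Z,\bar T_1,\dots,\bar T_{i-1})+\eta_i\,\bar G_i(\bar T_i\,|\,Z,\bar T_1,\dots,\bar T_{i-1}),\\
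T_i&=G_i^{-1}(\xi_i\,|\,Z,T_1,\dots,T_{i-1}).
\end{align*}
On the null set where this does not define a possible value of the coordinate, $T_i$ is given a fixed value. The variable $\xi_i$ is the distributional transform of $\bar T_i$. By \cite[Proposition 2.1]{Ru} it is uniform given $Z$ and $(\bar T_j,\eta_j)_{j<i}$, and almost surely
\[
\bar T_i=\bar G_i^{-1}(\xi_i\,|\,Z,\bar T_1,\dots,\bar T_{i-1}).
\]
Hence $(Z,T_1,T_2,\dots)$ has the law given by $\QQ$. By Step 1, Lemma \ref{lem:tp} a) and induction, $T_i\le\bar T_i$ for all $i$ almost surely.

Denote the two resulting sequences of histories by $(H_k)$ and $(\bar H_k)$. Both start with $h_n$, and $H_k$ is a measurable function of $\bar H_k$ and $\eta$. Let $\sigma$ be the value of $\tau$ on the sequence $(H_k)$. For fixed $\eta$ this is a stopping time $\sigma_\eta$ of the sequence $(\bar H_k)$, with $n<\sigma_\eta\le N$.

\emph{Step 3: Comparison of the rewards.}
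On the event $[\sigma=k]$ apply Lemma \ref{lem:tp} b) to $f_k$ and $\bar f_k$, using new uniform variables. We obtain $Y^k\le\bar Y^k$, where $Y^k$ has its conditional law under $\QQ$ given $H_k$, and $\bar Y^k$ has its conditional law under $\bar\QQ$ given $\bar H_k$. Put
\begin{align*}
a&=r_n(h_n,Y^n),& d&=r_k(H_k,Y^k)-a,\\
b&=r_n(h_n,\bar Y^n),&\bar d&=r_k(\bar H_k,\bar Y^k)-b .
\end{align*}
Then $0\le b-a\le\delta$ by (A1) and $d\le\bar d$ by (A2). The point $b+d$ lies between $a+d$ and $b+\bar d$, hence in $I$. Almost surely $F'(a)>0$, and \eqref{eq:F2} gives
\[
\frac{F(a+d)-F(a)}{F'(a)}\le\frac{W(b+d)-W(b)}{W'(b)}\le\frac{W(b+\bar d)-W(b)}{W'(b)} .
\]
The left-hand side has the law of $D_\tau$ under $\QQ$. Given $\eta$, the right-hand side has the law of $\bar D_{\sigma_\eta}$ under $\bar\QQ$. So both sides have integrable positive parts, and by Fubini's theorem $\EE_\QQ[D_\tau]$ is at most the average over $\eta$ of $\EE_{\bar\QQ}[\bar D_{\sigma_\eta}]$. This proves \eqref{eq:goal}.
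\end{proof}

For the converse statements we use small gambles. Given $\lambda\in\RR$ and a small $\varepsilon>0$, let $B_\varepsilon$ take the values $\pm\varepsilon$ with probabilities $\frac12\pm\frac{\lambda\varepsilon}{4}$. For every utility function $V$ and $a\in I$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\EE V(a+B_\varepsilon)-V(a)=\frac{\varepsilon^2}{2}\,V'(a)\big(\lambda-l_V(a)\big)+o(\varepsilon^2).
\end{equation}
In the models constructed below, all components which are not mentioned are constant.

\begin{proof}[Proof of Theorem \ref{thm:main}]
That a) implies b) is Lemma \ref{lem:key} with $m=0$, and b) clearly implies c).

Suppose that a) fails. Choose $a,b$ and $\lambda$ with $0\le b-a\le\delta$ and $l_U(a)<\lambda<l_W(b)$. Let $N=1$ and $Y_0\in\{0,1\}$, where $q_0$ is concentrated at $0$ and $\bar q_0$ at $1$. Under both beliefs let $X_1=B_\varepsilon$ be independent of $Y_0$, and put
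\[
R_0=a+(b-a)Y_0,\qquad R_1=R_0+X_1 .
\]
This model is monotone and its spread is $b-a$. By \eqref{eq:taylor} we have $\bar\Gamma_0(h_0,W)<0<\Gamma_0(h_0,U)$ for small $\varepsilon$, so c) fails.
\end{proof}

\begin{remark}\label{rem:needed}
None of (A1)--(A3) can simply be omitted, even for a common belief. Let $I=\RR$ and suppose that $U$ is not an affine function of $W$. Then $1,U,W$ are linearly independent on some set of three points. On this set there is a signed measure of total mass zero which gives a positive integral to $W$ and a negative one to $U$. Let $A$ and $B$ be independent and distributed according to its normalized positive and negative part. If $N=1$, $R_0=A$, $R_1=B$ and nothing is observed, then $W$ stops at time $0$ and $U$ does not. With $(Y_0,Y_1)=(-A,B)$ this model satisfies (A2) and (A3). With $(Y_0,Y_1)=(A,B)$ it satisfies (A1) and (A3), and with $(Y_0,Y_1)=(A,B-A)$ it satisfies (A1) and (A2).
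\end{remark}

\subsection{Influence of the Utility Function under a Common Belief}

We say that $U$ \emph{stops no later than} $W$ if, in every monotone model with $q=\bar q$, the decision maker $U$ stops at each admissible history at which $W$ stops. There is no restriction on the spread. The relation $U\succeq_\infty W$ is sufficient for this by Theorem \ref{thm:main}. It is not necessary, as one sees by taking $U=W$ not DARA.

\begin{theorem}\label{thm:common}
Let $U$ and $W$ be utility functions.
\begin{itemize}
\item[a)] Suppose that
\begin{equation}\label{eq:S}
-\kappa'(a)\ge\big(\kappa(a)-\kappa_*\big)\big(l_W(b)-l_W(a)\big)\quad\text{for all }a\le b .
\end{equation}
Then $\Gamma_n(h_n,U)\le\Gamma_n(h_n,W)$ at every admissible history of a monotone model with $q=\bar q$. In particular $U$ stops no later than $W$.
\item[b)] If $U$ stops no later than $W$, then
\begin{equation}\label{eq:N}
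-\kappa'(a)\ge\big(\kappa(a)-\kappa(b)\big)\big(l_W(b)-l_W(a)\big)\quad\text{for all }a\le b .
\end{equation}
\item[c)] If $l_W$ is quasi-convex, then each of \eqref{eq:S} and \eqref{eq:N} is necessary and sufficient for $U$ to stop no later than $W$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Condition \eqref{eq:S} is \eqref{eq:Cm} with $m=\kappa_*$ and $\delta=\infty$. Write $U=\kappa_*W+F$. By \eqref{eq:Gamma} and Lemma \ref{lem:key}, every $\tau$ with $n<\tau\le N$ satisfies
\begin{align*}
\EE\big[U(R_\tau)-U(R_n)\,\big|\,h_n\big]
&\le\Big(\kappa_*\EE[W'(R_n)|h_n]+\EE[F'(R_n)|h_n]\Big)\Gamma_n(h_n,W)\\
&=\EE[U'(R_n)|h_n]\,\Gamma_n(h_n,W).
\end{align*}

b) We use a model in which one can pay a fee to learn one's wealth and may afterwards take a gamble. Fix $a\le b$, $p\in(0,1)$ and $\beta\in\RR$, and put $\lambda=l_W(b)$. Let $N=2$ and $Y_0\in\{0,1\}$ with $\PP(Y_0=0)=p$. Let $X_1=Y_0$, let $X_2=B_\varepsilon$ be independent of $Y_0$, and put
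\begin{equation}\label{eq:fee}
R_1=a+(b-a)Y_0,\qquad R_0=R_1+\frac{\beta\varepsilon^2}{2},\qquad R_2=R_1+X_2 .
\end{equation}
The density $1_{[x_1=y_0]}$ is $MTP_2$, so the model is monotone. At time $1$ the gamble is taken if it is favorable at the revealed wealth. Hence \eqref{eq:taylor} shows for $V\in\{U,W\}$ that $2\varepsilon^{-2}\Gamma_0(h_0,V)\to L_V-\beta$ as $\varepsilon\to0$, where
\[
L_V=\frac{p\,V'(a)\big(\lambda-l_V(a)\big)^++(1-p)\,V'(b)\big(\lambda-l_V(b)\big)^+}{p\,V'(a)+(1-p)\,V'(b)} .
\]
If $L_W<L_U$, then for $\beta$ strictly between these numbers and small $\varepsilon$ the decision maker $W$ stops at time $0$ and $U$ does not. Therefore $L_U\le L_W$.

The second term in the numerator of $L_W$ vanishes, and that of $L_U$ is nonnegative. Omit the latter, divide by $p$ and let $p\to0$. This yields
\begin{equation}\label{eq:plus}
\kappa(a)\big(l_W(b)-l_U(a)\big)^+\le\kappa(b)\big(l_W(b)-l_W(a)\big)^+ .
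\end{equation}
For $a=b$ we obtain $l_U\ge l_W$, so $\kappa'\le0$. This proves \eqref{eq:N} whenever $l_W(b)\le l_W(a)$. In the remaining case \eqref{eq:N} follows from \eqref{eq:plus} and the identity
\[
\kappa(a)\big(l_W(b)-l_U(a)\big)=\kappa(a)\big(l_W(b)-l_W(a)\big)+\kappa'(a).
\]

c) It suffices to derive \eqref{eq:S} from \eqref{eq:N}. The latter gives $\kappa'\le0$, so only pairs $a<b$ with $l_W(a)<l_W(b)$ need attention. By quasi-convexity, $l_W(s)\ge l_W(b)$ for all $s>b$. Thus \eqref{eq:N} for the pair $(a,s)$ implies
\[
-\kappa'(a)\ge\big(\kappa(a)-\kappa(s)\big)\big(l_W(b)-l_W(a)\big).
\]
As $s$ tends to the right end of $I$, $\kappa(s)$ tends to $\kappa_*$, and \eqref{eq:S} follows.
\end{proof}

We can now say exactly when the Arrow-Pratt hypothesis of \cite[Theorem 3.4]{BR} remains sufficient in monotone models. No quasi-convexity is assumed here.

\begin{theorem}\label{thm:dara}
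\begin{itemize}
\item[a)] A utility function $W$ is DARA if and only if every $U$ with $l_U\ge l_W$ stops no later than $W$.
\item[b)] A utility function $U$ is DARA if and only if it stops no later than every $W$ with $l_W\le l_U$.
\end{itemize}
\end{theorem}

\begin{proof}
If $l_U\ge l_W$ and one of the two functions is DARA, then $U\succeq_\infty W$ and Theorem \ref{thm:main} applies.

Now suppose that the given utility function is not DARA, so that its Arrow-Pratt function is smaller at some $a$ than at some $b>a$. Let $\varphi\ge0$ be continuous, not identically zero, with compact support in $(a,b)$. Define the other utility function by $l_U-l_W=\varphi$. This is possible because every continuous $l$ is the Arrow-Pratt function of a utility function with derivative $\exp(-\int l)$. Then $\kappa'(a)=0$, $\kappa(a)>\kappa(b)$ and $l_W(a)<l_W(b)$. So \eqref{eq:N} fails, and Theorem \ref{thm:common} b) completes the proof.
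\end{proof}

\begin{example}\label{ex:ross}
Let $I=(-\infty,22)$ and
\[
W(a)=25a-\tfrac12a^2,\qquad U(a)=22a-\tfrac12a^2 .
\]
Since $U-W$ is decreasing and concave, $U$ is more risk averse than $W$ in the sense of Ross \cite{Ross}. The pair also has the property characterized in \cite{P88}: an independent background risk $S$ changes the Arrow-Pratt functions to $(22-a-\EE S)^{-1}$ and $(25-a-\EE S)^{-1}$, which are still ordered.

Consider the model \eqref{eq:fee} with $a=0$, $b=20$ and $p=\frac14$. Let the fee $R_0-R_1$ be $0.06$, and let $X_2$ equal $1$ with probability $0.55$ and $-1$ otherwise. The exact changes of expected utility are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & fee & gamble at wealth $0$ & gamble at wealth $20$ & best continuation\\
\hline
$W$ & $-0.5982$ & $2$ & $0$ & $-0.0982$\\
$U$ & $-0.4182$ & $1.7$ & $-0.3$ & $0.0068$\\
\hline
\end{tabular}
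\end{center}
So $W$ stops at once, whereas the more risk averse $U$ continues. The information is useful only in the poor state, and $U$ gives more weight to this state.
\end{example}

\section{Bayesian House Selling Problem with Hidden Cost}\label{sec:house}

A house has an unknown quality $\theta\in\Theta\subset\RR$. Given $\theta$, the offers $X_0,\dots,X_N$ are independent with an $MTP_2$ density $q(x|\theta)$ on a bounded subset of $\RR$. Each period of waiting causes a cost $c(\theta)\ge0$, where $c$ is bounded and decreasing. The seller learns the amount only after the sale. Thus
\[
R_n=X_n-n\,c(\theta),
\]
and we take $I=\RR$. For constant $c$ this is the problem of \cite[Section 4]{BR}.

For $n<N$ and a distribution $\mu$ on $\Theta$, define the \emph{reservation level} $x^*_{n,N}(\mu,U)$ as the solution $x$ of
\begin{equation}\label{eq:res}
\int_\Theta U\big(x-nc(\theta)\big)\mu(d\theta)=\sup_{n<\tau\le N}\int_\Theta\EE_\theta\big[U\big(X_\tau-\tau c(\theta)\big)\big]\mu(d\theta),
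\end{equation}
where $\tau$ is based on $X_{n+1},X_{n+2},\dots$. The left-hand side is continuous and strictly increasing in $x$, and offers and cost are bounded, so there is exactly one solution. If $\mu_n$ is the posterior distribution given $X_0,\dots,X_n$, then stopping at time $n$ is optimal if and only if $X_n\ge x^*_{n,N}(\mu_n,U)$.

\begin{theorem}\label{thm:house}
Let $\mu$ and $\bar\mu$ have densities $\pi\tp\bar\pi$, and suppose that $U\succeq_\delta W$ for $\delta=n(\sup c-\inf c)$. Then
\[
x^*_{n,N}(\mu,U)\le x^*_{n,N}(\bar\mu,W).
\]
\end{theorem}

\begin{proof}
Let $x=x^*_{n,N}(\bar\mu,W)$. Consider the model with horizon $N-n$, hidden variable $Y_0=\theta$, priors $\mu$ and $\bar\mu$, and observations $X_{n+1},\dots,X_N$. Let its reward be $x-nc(\theta)$ at time $0$ and $X_{n+k}-(n+k)c(\theta)$ at time $k\ge1$. This model is monotone and has spread $\delta$ at time $0$. By the choice of $x$ we have $\bar\Gamma_0(h_0,W)=0$, so Theorem \ref{thm:main} gives $\Gamma_0(h_0,U)\le0$. Hence at $x$ the left-hand side of \eqref{eq:res} is at least the right-hand side, which is the assertion.
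\end{proof}

\begin{example}
The exponential utility functions $U(a)=\frac1\gamma e^{\gamma a}$ with $\gamma\neq0$ have the constant Arrow-Pratt functions $-\gamma$. Their reservation levels are therefore jointly increasing in $\gamma$ and, with respect to the likelihood ratio order, in $\mu$. For any DARA utility function they are increasing in $\mu$. For constant $c$, monotonicity in the belief and in the risk attitude was shown in \cite[Theorems 4.4 and 4.6]{BR}.
\end{example}

\section{Hidden Rewards and Infinite Time Horizon}\label{sec:inf}

Now let $N=\infty$. The suprema in \eqref{eq:Gamma} and \eqref{eq:res} are taken over the almost surely finite stopping times $\tau>n$, and the supremum in \eqref{eq:int} over all $k>n$. As before, immediate stopping is optimal at $h_n$ if and only if $\Gamma_n(h_n,U)\le0$. If the payoffs $\EE[U(R_n)|H_n]$ are integrable, bounded from above and tend to $-\infty$, then the first time at which immediate stopping is optimal is finite and solves the problem (see \cite[Chapter 4]{CRS}). The comparison does not require these additional assumptions.

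\begin{theorem}\label{thm:inf}
Theorems \ref{thm:main}, \ref{thm:common}, \ref{thm:dara} and \ref{thm:house} also hold for $N=\infty$.
\end{theorem}

\begin{proof}
The construction in the proof of Lemma \ref{lem:key} runs forward in time and uses only finite-dimensional densities. We only have to check that it produces finite stopping times. If $\tau$ is almost surely finite under $\PP(\cdot|h_n)$, then it is so under $\QQ$. Hence $\sigma<\infty$ almost surely, and for almost every $\eta$ the stopping time $\sigma_\eta$ is $\bar\QQ$-almost surely finite. Since $W'>0$, the measures $\bar\QQ$ and $\bar\PP(\cdot|h_n)$ are equivalent, so $\sigma_\eta$ is allowed in the definition of $\bar\Gamma_n(h_n,W)$. Thus Lemma \ref{lem:key} holds, and all sufficiency statements follow as before.

For the necessity statements, extend the finite models of Section \ref{sec:stop} by keeping the reward constant after their last stage and adding no further observations. This does not change the continuation premiums at time $0$.
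\end{proof}

The theorem cannot be obtained by letting the horizon grow, because the finite horizon values need not converge to the infinite horizon value. For exponential utility and unbounded terminal cost this was observed in \cite{JS}. For general concave utility it can happen even with a bounded stopping reward and constant cost.

\begin{example}
Let $U(a)=-\exp(3^{1-a})$ and $u_k:=-U(-k)=\exp(3^{k+1})$. Let $(Z_n)$ be a Markov chain on $\{0,1\}$ with $Z_0=0$, absorbing state $1$ and $\PP(Z_{n+1}=0|Z_n=0)=u_n/u_{n+1}$. Put $R_n=2Z_n-n$.

For a finite horizon, backward induction shows that it is always optimal to stop. In state $1$ waiting only adds cost. In state $0$ stopping yields $-u_n$, while waiting for one period yields at most $-(u_n/u_{n+1})u_{n+1}=-u_n$. So every finite horizon value equals $-u_0$.

On the other hand, the time $T$ of absorption satisfies $\PP(T\ge n)=u_0/u_{n-1}$ for $n\ge1$. It is therefore finite, and
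\[
\EE\,U(R_T)\ge-u_0\sum_{n\ge1}\frac{u_{n-2}}{u_{n-1}}=-u_0\sum_{n\ge1}\exp(-2\cdot3^{n-1})>-u_0 .
\]
With the state $(n,Z_n)$ this is a model of \cite[Section 5]{BR}. Hence the identification of the two values in Theorem 5.2 a) of that paper needs an additional assumption.
\end{example}

\section{Conclusion}

In monotone models, the principle that a more risk averse decision maker does not stop later extends to rewards which cannot be observed. It holds whenever one of the two utility functions is DARA, and no larger class of utility functions has this property. With ordered beliefs, the exact condition on a pair is that the Arrow-Pratt inequality holds across wealth levels which differ by at most the spread of the hidden reward. With a common belief, the exact condition is \eqref{eq:N} when $l_W$ is quasi-convex. For general $W$ it lies between \eqref{eq:N} and \eqref{eq:S}, and we have not determined it.

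\begin{thebibliography}{99}

\bibitem{ABZ}
Acciaio, B., Backhoff-Veraguas, J. and Zalashko, A.: Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. {\it Stochastic Processes and their Applications}, {\bfseries 130} (2020) 2918--2953.

\bibitem{A02}
Athey, S.: Monotone comparative statics under uncertainty. {\it Quarterly Journal of Economics}, {\bfseries 117} (2002) 187--223.

\bibitem{BP}
B\"auerle, N. and Popp, A.: Risk-sensitive stopping problems for continuous-time Markov chains. arXiv:1610.05922 (2016).

\bibitem{BR}
B\"auerle, N. and Rieder, U.: Partially observable risk-sensitive stopping problems in discrete time. arXiv:1703.09509 (2017).

\bibitem{BR17}
B\"auerle, N. and Rieder, U.: Partially observable risk-sensitive Markov decision processes. {\it Mathematics of Operations Research}, {\bfseries 42} (2017) 1180--1196. arXiv:1504.03530.

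\bibitem{CRS}
Chow, Y.S., Robbins, H. and Siegmund, D. {\it Great Expectations: The Theory of Optimal Stopping.} Houghton Mifflin, Boston, 1971.

\bibitem{FM}
Fern\'andez-Gaucherand, E. and Marcus, S.I.: Risk-sensitive optimal control of hidden Markov models: structural results. {\it IEEE Transactions on Automatic Control}, {\bfseries 42} (1997) 1418--1422.

\bibitem{FKS}
Finkelshtain, I., Kella, O. and Scarsini, M.: On risk aversion with two risks. {\it Journal of Mathematical Economics}, {\bfseries 31} (1999) 239--250.

\bibitem{JS}
Jelito, D. and Stettner, \L.: Risk-sensitive optimal stopping with unbounded terminal cost function. arXiv:2104.00731 (2021).

\bibitem{J87}
Jewitt, I.: Risk aversion and the choice between risky prospects: the preservation of comparative statics results. {\it Review of Economic Studies}, {\bfseries 54} (1987) 73--85.

\bibitem{KR}
Karlin, S. and Rinott, Y.: Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. {\it Journal of Multivariate Analysis}, {\bfseries 10} (1980) 467--498.

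\bibitem{KRW}
Kihlstrom, R.E., Romer, D. and Williams, S.: Risk aversion with random initial wealth. {\it Econometrica}, {\bfseries 49} (1981) 911--920.

\bibitem{L87}
Lovejoy, W.S.: Some monotonicity results for partially observed Markov decision processes. {\it Operations Research}, {\bfseries 35} (1987) 736--743.

\bibitem{M00}
M\"uller, A.: Expected utility maximization of optimal stopping problems. {\it European Journal of Operational Research}, {\bfseries 122} (2000) 101--114.

\bibitem{N82}
Nachman, D.C.: Preservation of ``more risk averse'' under expectations. {\it Journal of Economic Theory}, {\bfseries 28} (1982) 361--368.

\bibitem{P88}
Pratt, J.W.: Aversion to one risk in the presence of others. {\it Journal of Risk and Uncertainty}, {\bfseries 1} (1988) 395--413.

\bibitem{R91}
Rieder, U.: Structural results for partially observed control models. {\it Zeitschrift f\"ur Operations Research}, {\bfseries 35} (1991) 473--490.

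\bibitem{Ross}
Ross, S.A.: Some stronger measures of risk aversion in the small and the large with applications. {\it Econometrica}, {\bfseries 49} (1981) 621--638.

\bibitem{Ru}
R\"uschendorf, L.: On the distributional transform, Sklar's theorem, and the empirical copula process. {\it Journal of Statistical Planning and Inference}, {\bfseries 139} (2009) 3921--3927.

\bibitem{SU}
Smith, J.E. and Ulu, C.: Risk aversion, information acquisition, and technology adoption. {\it Operations Research}, {\bfseries 65} (2017) 1011--1028.

\end{thebibliography}
\end{document}
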